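# The lifetime of a centre–surround cell under Linsker's Hebbian rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Linsker's network a centre–surround receptive field can reach saturation even when it is not a minimum of the energy. We ask how long such a cell lasts. We consider $N$ randomly placed synapses with non–random, circularly symmetric initial strengths. We assume that the covariance decreases with distance, that $k_2$ is sufficiently negative, and that the development at $N=\infty$ tends to a non–degenerate centre–surround structure.

We find that saturation turns exponential growth into power–law growth. The exponents are the eigenvalues of an operator on the edge of the centre. Let $\Lambda$ be the largest of them. With high probability the cell is permanent if $\Lambda<1$, and lasts for a time at least of order $N^{1/(2\Lambda)}$ if $\Lambda>1$. If $1<\Lambda<2$ and no eigenvalue equals 1, this is the exact order of the lifetime, and the collapse is abrupt and irreversible. For Linsker's gaussian functions we evaluate the exponent, which varies continuously with the DC bias.

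## 1 Introduction

Linsker [8] observed that a linear Hebbian rule with hard limits on synaptic strength can produce centre–surround cells. MacKay and Miller [10] traced this to a race between two eigenvectors. The bi–lobed mode 2p grows fastest, but it is seeded only by fluctuations of relative size $N^{-1/2}$. For large $N$ the centre–surround mode 2s therefore saturates first, even where it is energetically unfavourable. They left open whether the saturated structure then survives [10, section 6.3].

We ask a quantitative question: *how does the lifetime of that structure depend on $N$?* Exponential growth of a seed of size $N^{-1/2}$ would give a time of order $\log N$. Complete capture by the hard limits would give an infinite time. We shall show that the answer can be a power of $N$ whose exponent depends on the parameters.

Later analyses of the model have completed the linear spectrum [3, 13] and have given conditions for a saturated pattern to be an attracting fixed point [4]. We know of no result on the time taken to leave such a pattern.

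Several of our ingredients have precedents.

- The reduction of stability to an operator on a boundary is Amari's method for neural fields [1], applied to discs in [5]. There the growth is exponential.
- Algebraic convergence of projected gradient methods *towards* a saturated optimum is known in optimal control [12].
- Power laws produced by a gain of order $1/t$ are familiar in stochastic approximation [11].
- Appendix F uses a gradient inequality in the manner of Łojasiewicz [9].

### 1.1 The equations

Let the synaptic positions $x_1,\dots,x_N\in\mathbb R^2$ be drawn independently from a probability density $A$ with support $\Omega$. Let $K$ be the covariance function, and put $q=K+k_2$. In Linsker's normalisation, with $w_{\max}=1$, the rule is

$$\dot w_i=k_1+\frac1N\sum_j q(x_i-x_j)\,w_j\qquad\text{subject to }|w_i|\le1. \tag{1}$$

A synapse at a limit stays there for as long as the right hand side pushes it outwards. We take $w_i(0)=v_0(x_i)$, where $v_0$ is a circularly symmetric Lipschitz function with $|v_0|\le1$. Thus only the positions break the symmetry.

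The continuum limit is

$$\dot v=F\quad\text{subject to }|v|\le1,\qquad F=k_1+\mathbf Qv,\qquad \mathbf Qv(x)=\int q(x-y)v(y)\,A(dy). \tag{2}$$

We call $F$ the *drive*. The solution of (2) starting from $v_0$ is written $v^0$, and its drive $F^0$.

### 1.2 Overview

Section 2 introduces the modes that govern a saturated cell. Section 3 states the general theorem, and section 4 applies it to Linsker's layer $\mathcal B\to\mathcal C$. The proofs are in the appendices.

## 2 Analysis in terms of edge modes

Use polar coordinates $(r,\theta)$, and let $e_\theta$ be the unit vector at angle $\theta$. The saturated centre–surround structure of radius $R$ is $v^*=\operatorname{sgn}(R-r)$. Its drive is $F^*$ and its DC level is $g=\int v^*dA$.

**Assumption 1** *$K$ is positive definite, smooth, and a strictly decreasing function of distance, and $k_2<-K(0)$. The density $A$ is a bounded non–increasing function of $r$, positive and Lipschitz near $R$.*

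**Assumption 2** *$v^*$ is a non–degenerate fixed point: $v^*F^*\ge c\min(1,|r-R|)$ on $\Omega$ for some $c>0$.*

In particular $F^*(R)=0$, and $b=-\partial_rF^*(R)$ is positive.

**Assumption 3** *The symmetric development produces this structure: $\int|v^0(t)-v^*|\,dA\to0$.*

### 2.1 The edge operator

Define

$$\mathbf Bf(x)=\frac{2RA(R)}{b}\int_0^{2\pi}q(x-Re_\theta)\,f(Re_\theta)\,d\theta. \tag{3}$$

Restricting $x$ to the circle $r=R$ gives a self–adjoint operator $\mathbf S$ on functions of $\theta$. Its eigenfunctions are $\cos l\theta$ and $\sin l\theta$, with eigenvalues

$$\Lambda_l=\frac{2RA(R)}{b}\int_0^{2\pi}q(Re_0-Re_\theta)\cos l\theta\,d\theta .$$

Since $q<0$, we have $\Lambda_0<0$. Integrating by parts and using $|\sin l\theta|<l\sin\theta$ on $(0,\pi)$ gives $|\Lambda_l|<\Lambda_1$ for $l\ge2$. Also $\Lambda_l\to0$. So the principal edge mode is a displacement of the centre, and we write $\Lambda=\Lambda_1$.

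### 2.2 Why the growth is a power law

The following account is informal. At distance $s$ from the edge the drive is about $bs$, so a synapse there saturates after a time of about $1/(bs)$. At time $t$ only a ring of width $2/(bt)$ is still plastic.

A perturbation $W$ of the accumulated drive can feed back on itself only through this ring. Hence $\dot W\simeq\mathbf BW/t$, and the $l$th mode varies as $t^{\Lambda_l}$. The centre is displaced by about $W/(bt)$, which grows only if $\Lambda>1$. Saturated synapses begin to be released when $W$ is of order one, that is, when $N^{-1/2}t^\Lambda\sim1$.

## 3 General theorem: the lifetime

We measure the distance of the network from the centre–surround structure by

$$\xi(t)=\frac1N\sum_i|w_i(t)-v^*(x_i)| .$$

Given a tolerance $\delta$, fix a time $t_0$ from which onwards $\int|v^0-v^*|\,dA<\delta/2$. The *lifetime* is

$$T_N=\inf\{t\ge t_0:\ \xi(t)\ge\delta\}.$$

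**Theorem 1** *Let assumptions 1–3 hold, and let $\delta>0$ be sufficiently small. For every $\beta>0$ there are constants $c_1,c_2>0$ such that, for all large $N$, the following hold with probability at least $1-\beta$.*

1. *If $\Lambda<1$, then $T_N=\infty$.*
2. *If $\Lambda>1$, then $T_N\ge c_1N^{1/(2\Lambda)}$.*
3. *If $1<\Lambda<2$ and no $\Lambda_l$ equals 1, then*
$$c_1N^{1/(2\Lambda)}\le T_N\le c_2N^{1/(2\Lambda)}.$$
*Moreover $\xi(t)\le c_2/\min(t-t_0,\,T_N-t)$ for $t_0<t<T_N$, and $\xi(t)\ge c_1$ for all $t\ge T_N$.*

In case 3 the cell is nearly perfect for almost all of its life. The visible part of the departure takes a time independent of $N$, and the cell never returns.

## 4 Analytic results for Linsker's system

Choose the unit of length so that $A(r)=e^{-r^2/2}/2\pi$, and let $K(x)=e^{-|x|^2/2C}$. Our $C$ is then the ratio $C/A$ of [10], and $g=1-2e^{-R^2/2}$. Given $g$ and $k_2<-1$, we choose $k_1$ so that $F^*(R)=0$. Linsker used $k_2=-3$ and values of $C$ between $2/5$ and $2/3$.

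### 4.1 The exponent

**Theorem 2** *Let $0\le g<1$, $\rho=1/(1+C)$ and $z=R^2/C$, and let $I_k=I_k(z)$ be the modified Bessel functions. Then assumptions 1 and 2 hold, and*

$$\frac1\Lambda=\rho+\frac{\rho(1-\rho)}{2I_1}\,H,\qquad H=\sum_{k\ge1}(\rho^{-k}-\rho^k)I_k-I_0 . \tag{4}$$

*We have $\Lambda<1+C$, and $\Lambda_l<1$ for all $l\ne1$. As $g$ increases, $\Lambda$ decreases strictly and passes through 1 at a value $g_c>0$.*

So if $C\le1$, part 3 of theorem 1 applies for every $0\le g<g_c$, subject only to assumption 3. For $C=2/3$, equation (4) gives these rounded values:

| $g$ | 0 | 0.1 | 0.2 | 0.26 |
|---|---|---|---|---|
| $1/\Lambda$ | 0.81 | 0.88 | 0.95 | 1.00 |

At $g=0.1$, for example, the lifetime grows roughly as $N^{0.44}$. The exponent rises to $1/2$ as $g$ approaches $g_c\simeq0.26$.

This value of $g_c$ lies between the ranges in which Linsker saw asymmetric cells ($g$ below about 0.2) and robust centre–surround cells ($g=0.3$–$0.6$), as summarised in [10, figure 9].

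### 4.2 When the symmetric development is centre–surround

**Theorem 3** *(a) Under assumptions 1 and 2, assumption 3 holds whenever $\int|v_0-v^*|\,dA$ is small enough.*

*(b) In the gaussian system, fix $0<g<1$ and $k_2<-1$. If $C$ is large enough, assumption 3 holds for every $v_0$.*

As $C\to\infty$, equation (4) gives

$$\Lambda\to\frac{1-g}{g}\,\ln\frac2{1-g}.$$

This lies between 1 and 2 for $0.37\le g\le0.62$. For these $g$ and sufficiently broad covariances, the two–sided law therefore holds for a cell started from zero strengths, with no further hypothesis.

### 4.3 Other density functions

Put $K_1(r)=\int_0^{2\pi}K(Re_0-re_\theta)\cos\theta\,d\theta$, which is positive for $r>0$. Differentiate the convolution $K*(Av^*)$ at $r=R$, placing the derivative on $Av^*$. The jump of $v^*$ contributes $-b\Lambda$, so

$$b(\Lambda-1)=\int_0^\infty K_1(r)\,v^*(r)\,A'(r)\,r\,dr, \tag{5}$$

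where $A'$ may be a measure. A flat pill–box density falls only in the surround, where $v^*=-1$. It therefore always has $\Lambda>1$, and never comes under case 1 of theorem 1.

## 5 Discussion

The analysis of [10] rests on the assumption that the hard limits preserve whatever structure reaches them. Theorem 1 measures how far this is true of a centre–surround cell. Even when the structure is unstable, the limits preserve it for a time that is polynomial in $N$. A description by independent modes remains valid during this period, but the modes live on the edge of the centre and evolve in the time variable $\log t$.

Three limitations should be noted.

- For Linsker's own values of $C$ we have proved assumption 3 only for initial strengths near $v^*$. For other starts it is a hypothesis.
- We treat fluctuations in synaptic position, and not independent random initial strengths.
- For $\Lambda\ge2$, or if $\Lambda>1$ and another $\Lambda_l$ equals 1, we have only the lower bound on the lifetime.

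## A Preliminaries

Write $\|f\|=\sup|f|+\sup|\nabla f|$, and let $[u]$ denote $u$ clipped to $[-1,1]$. Constants implied by $\lesssim$ and $O(\cdot)$ do not depend on $N$ or $t$. The symbol $o_P$ refers to convergence in probability as $N\to\infty$.

Let $A_N$ be the empirical measure of the positions, and $F_N(t,x)$ the drive in (1) evaluated at $x$. Define $v_N(t,x)$ at every $x\in\Omega$ by driving $v_0(x)$ with $F_N$. Then $w_i=v_N(t,x_i)$.

**Comparison.** Let two limited synapses $u,u'$ have drives $f,f'$. While $u>u'$ we have $u>-1$ and $u'<1$, so

$$\dot u-\dot u'\le f-f'. \tag{6}$$

It follows that

$$|u(t)-u'(t)|\le|u(0)-u'(0)|+\sup_{s\le t}\Big|\int_s^t(f-f')\Big|. \tag{7}$$

This gives existence and uniqueness of solutions by Picard iteration. It also shows that $v^0(t)$ and $v_N(t)$ have Lipschitz constants $O(1+t)$ in $x$.

**Energy.** With either measure $A$ or $A_N$, put
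$$E(v)=-\tfrac12\iint q\,v\,v-k_1\int v,\qquad \mathcal E=E(v)-E(v^*),\qquad \xi=\int|v-v^*|=\int(1-vv^*).$$
Then $|\mathcal E|\lesssim\xi$, and for almost every $t$,

$$\dot{\mathcal E}=-D,\qquad D=\int_MF^2,\qquad M=\{v\ne\operatorname{sgn}F\}. \tag{8}$$

**Sampling errors.** Put $\mathbf Nu=\int q(\cdot-y)u(y)\,(A_N-A)(dy)$. The map $y\mapsto q(\cdot-y)$ is bounded and Lipschitz into the reproducing kernel Hilbert space of $K+1$. The norm of that space dominates $\|\cdot\|$, and in it the variances of independent terms add. So for non–random $u$,

$$\mathrm E\|\mathbf Nu\|^2\lesssim N^{-1}\int u^2dA. \tag{9}$$

Let $\Delta$ be the supremum of $|A_N-A|$ over rectangles in $(r,\theta)$. The multivariate Kolmogorov–Smirnov bound [7] gives $\mathrm E\Delta\lesssim N^{-1/2}$.

**Lemma 1** *Let $S$ be the region between the curves $r=R+p_1(\theta)$ and $r=R+p_2(\theta)$, where $|p_j|,|p_j'|\le s$ and $s$ is small. Then*
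$$\Big|\int_Sf\,d(A_N-A)\Big|\lesssim\|f\|\,(\Delta+\sqrt{s\Delta}).$$

Proof. Let $\|f\|=1$. Divide the plane into $m$ equal sectors, and in each sector freeze $\theta$ in $f$, $p_1$ and $p_2$. This changes $S$ only within $2m$ rectangles, each of $A$–mass $O(s/m^2)$. It changes $f$ by $O(1/m)$. So each integral changes by $O(s/m+m\Delta)$.

After freezing, integration by parts in $r$ bounds the error in each sector by $O(\Delta)$. Take $m=\lceil\sqrt{s/\Delta}\,\rceil$. •

## B The symmetric development

**Lemma 2** *There are $t_1\ge2$ and $0<\kappa<1$ with the following properties, where $U^0=v^0(t_1)+\int_{t_1}^tF^0$.*

*(a) For $t\ge t_1$, $v^0=[U^0]$ and $v^0$ is non–increasing in $r$.*

*(b) For large $t$, the set $\{|U^0|\le3\}$ lies in a ring $|r-R|\lesssim1/t$, and in any such ring $\partial_rU^0=-bt+O(\log t)$. Also $\|F^0-F^*\|\lesssim1/t$ and $U^0(t,R)\to0$.*

*(c) For $t\ge t_1$, $\operatorname{sgn}(v^0)F^0\ge\kappa/t$ wherever $|v^0|\ge1-\kappa$.*

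Proof. By assumption 3, $\|F^0-F^*\|\to0$. Fix a short interval $J$ about $R$. Eventually $\partial_rF^0\le-b/2$ on $J$, while outside $J$ we have $v^0=v^*$ and $v^*F^0\gtrsim1$.

Let $r<r'$ lie in $J$. By (6), a positive difference $v^0(r')-v^0(r)$ then decreases at a rate of at least $b(r'-r)/2$. It starts at $O(r'-r)$. So $v^0$ is non–increasing in $r$ after a further finite time.

At a later time $t$, let $\bar r$ be the unique zero of $F^0(t,\cdot)$. We claim that $|v^0(t,\bar r)|<1$. Suppose that $v^0(t,\bar r)=-1$, the other case being symmetric. The drive is Lipschitz in time, so for small $\tau>0$ the increment $v^0(t)-v^0(t-\tau)$ satisfies three bounds.

- For $r\ge\bar r$ it is at least $-O(\tau^2)$, since $v^0(t-\tau,r)\le v^0(t-\tau,\bar r)\le-1+O(\tau^2)$.
- For $r<\bar r$ it is at least $-O(\tau^2)$, since the drive there is at least $-O(\tau)$.
- On the ring $|v^0(t)|\le1/2$, which lies in $r<\bar r$, it is $\gtrsim\tau$.

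As $q$ is negative and bounded away from zero, these give $F^0(t-\tau,\bar r)>F^0(t,\bar r)=0$ for all small $\tau$. But then $v^0(t,\bar r)>-1$. This proves the claim.

Hence, from some time $t_1$ on, $v^0F^0>0$ wherever $|v^0|=1$. No saturated synapse is then released, which gives (a).

Since $v^0\to v^*$, (a) forces $|U^0(t,R)|\le1$. For large $t$ we have $-\partial_rU^0\gtrsim t$ on $J$ and $|U^0|\gtrsim t$ outside $J$. This confines $\{|U^0|\le3\}$ to the stated ring, so $\|F^0-F^*\|\lesssim1/t$. Integrating in time gives the formula for $\partial_rU^0$.

Consequently $u=U^0(t,R)$ satisfies
$$\dot u=F^0(t,R)=\Lambda_0u/t+O(t^{-2}\log t).$$
Since $\Lambda_0<0$, both $u$ and $tF^0(t,R)$ tend to zero. This proves (b).

For large $t$, $|v^0|\ge1/2$ now implies $|r-R|\gtrsim1/t$, $\operatorname{sgn}v^0=v^*$ and $v^*F^0\gtrsim1/t$. On a bounded time interval, (c) follows from the claim by compactness of $J$. •

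## C Power–law response to a forcing

In this appendix $\Lambda>1$. We start from $v_0$ and add a continuous forcing $\phi(t,x)$ to the drive in (2). Put $X=\int_{t_1}^tF$, and let $X^0$ be its value for $\phi=0$.

A large time $t_2$, and then a small constant $a_0$, are fixed in the proof below. For $T\ge t_2$, call $\phi$ *mild* on $[0,T]$ if

$$T^\Lambda\int_0^T(1+t)^{-\Lambda}\|\phi\|\,dt\le a_0\qquad\text{and}\qquad t\|\phi(t)\|\le\kappa/2\ \text{ on }[0,T].$$

**Lemma 3** *Let $\phi,\phi'$ be mild, with solutions $v,v'$. Put $W=X-X'$, $\psi=\phi-\phi'$ and $m(t)=\int_0^t(1+s)^{-\Lambda}\|\psi\|\,ds$. Then on $[t_2,T]$ we have $v=[v(t_1)+X]$, $v=v^*$ outside a ring $|r-R|\lesssim1/t$, and*

$$\|W\|\lesssim m(t)\,t^\Lambda,\qquad \dot W=\frac1t\mathbf BW+\psi+O\big(m(t)\,t^{\Lambda-3/2}\big). \tag{10}$$

Proof. Up to time $t_2$, (7) and Gronwall's inequality bound $\sup|v-v'|$ and $\|W\|$ by a multiple of $m(t)$. So for small $a_0$, both solutions satisfy

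$$\sup|v-v^0|<\kappa,\qquad\|F-F^0\|<\kappa/t,\qquad\|X-X^0\|<1 \tag{11}$$

on $[t_1,t_2]$. While (11) holds, lemma 2(c) shows that no synapse is released, so $v=[v(t_1)+X]$.

For $0\le\lambda\le1$ put $U_\lambda=v(t_1)+X'+\lambda W$. Then for $t\ge t_2$,

$$v-v'=W\int_0^1\mathbf 1\{|U_\lambda|<1\}\,d\lambda+O(m(t_1))\,\mathbf 1\{|r-R|\lesssim1/t\}. \tag{12}$$

The function $U_\lambda-U^0$ is at most 2 in size and has a bounded Lipschitz constant. Take $t_2$ large. By lemma 2(b), the set $\{|U_\lambda|<1\}$ is then the region between two curves as in lemma 1, with $s\lesssim1/t$. Its radial width is $2/(bt)+O(t^{-3/2})$. Applying $\mathbf Q$ to (12) therefore gives

$$\dot W=\frac1t\mathbf BW+\psi+O\big(t^{-3/2}\|W\|+m(t_1)/t\big).$$

On $L^2$ of the circle, $e^{s\mathbf S}$ has norm $e^{s\Lambda}$ for $s\ge0$. Since $\mathbf B$ maps this space boundedly into the norm $\|\cdot\|$, we have $\|e^{s\mathbf B}\|\lesssim e^{s\Lambda}$. Variation of constants yields

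$$t^{-\Lambda}\|W(t)\|\lesssim m(t)+\int_{t_2}^ts^{-3/2}\,s^{-\Lambda}\|W(s)\|\,ds,$$

and Gronwall's inequality gives (10).

Finally take $\phi'=0$. We obtain $\|X-X^0\|+\sup|v-v^0|\lesssim a_0$ and $t\|F-F^0\|\le\kappa/2+O(a_0)$. So if $a_0$ is small, (11) persists up to $T$. •

## D The random network: proof of Theorem 1, part 2

The function $v_N$ solves the forced continuum equation with $\phi=n+e$, where
$$n=\mathbf Nv^0,\qquad e=\mathbf N(v_N-v^0).$$

By lemma 2, $\int(\dot v^0)^2dA\lesssim(1+t)^{-3}$. Applying (9) to $n(0)$ and to $\dot n$ gives $\mathrm E\sup_t\|n\|\lesssim N^{-1/2}$. Fix a large $B$ and put $\varepsilon=BN^{-1/2}$. With probability $1-O(1/B)$,

$$\Delta\le\varepsilon\qquad\text{and}\qquad\sup_t\|n(t)\|\le\varepsilon. \tag{13}$$

We work on this event. Letting $t\to\infty$ shows that also $\|\mathbf Nv^*\|\le\varepsilon$.

We have $\|F_N-F^0\|\lesssim\sup|v_N-v^0|+\varepsilon$. So on any fixed interval $[0,L]$, whatever the value of $\Lambda$, (7) and Gronwall's inequality give

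$$\sup|v_N-v^0|+\|F_N-F^0\|+\|e\|=O_L(\varepsilon). \tag{14}$$

Now let $\Lambda>1$. Put $a=\varepsilon\Lambda/(\Lambda-1)$ and $t_N=(a_0/a)^{1/\Lambda}$. Then $t_N$ is a constant multiple of $N^{1/(2\Lambda)}$, and $\varepsilon t_N\to0$.

**Lemma 4** *On the event (13), apart from a set of probability tending to zero, $n+e$ is mild on $[0,t_N]$, and*
$$\int_0^{t_N}(1+t)^{-\Lambda}\|e\|\,dt=o_P(\varepsilon).$$
*On the circle $r=R$, the function $W(t_N)=X_N(t_N)-X^0(t_N)$ differs uniformly by $o_P(1)$ from its $l=1$ component.*

Proof. We first show that $\int_0^L\|e\|\,dt=o_P(\varepsilon)$ for fixed $L$. By (14), the function $\varepsilon^{-1}\int_0^t(F_N-F^0)$ lies in a fixed family of functions of $(t,x)$ that are uniformly bounded and uniformly Lipschitz.

Given $\alpha>0$, take a disc carrying all but $\alpha$ of the mass of $A$. Take a finite $\alpha$–net of the family, in the uniform norm over $[0,L]$ and that disc. For each $G$ in the net, the strengths $v^G$ driven by $F^0+\varepsilon\dot G$ are non–random and within $O_L(\varepsilon)$ of $v^0$. So by (9),
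$$\mathrm E\|\mathbf N(v^G-v^0)\|=O_L(\varepsilon N^{-1/2}).$$
By (7), replacing $v_N$ by the nearest $v^G$ changes $e$ by $O_L(\alpha\varepsilon)$. As $\alpha$ is arbitrary, the assertion follows.

Next take $L\ge t_2$. Stop at $t_N$, or earlier if $\int_0^t(1+s)^{-\Lambda}\|e\|\,ds$ reaches $\varepsilon$ or $t\|e\|$ reaches $\kappa/4$. With probability tending to one we do not stop before $L$. The forcing is mild up to the stopping time.

Apply lemma 1 to (12), with $\phi'=0$. For $t\ge L$ this gives
$$\|e(t)\|\lesssim a\,t^\Lambda\sqrt{\varepsilon/t}+a/t .$$
So $t\|e\|\to0$ uniformly, and the weighted integral of $\|e\|$ beyond $L$ is $\lesssim\varepsilon(\sqrt{\varepsilon t_N}+L^{-\Lambda})$. Since $L$ is arbitrary, the stopping time is $t_N$ with probability tending to one, and the whole integral is $o_P(\varepsilon)$.

Finally, let $W^\perp$ be the restriction of $W$ to the circle with its $l=1$ component removed. Let $\gamma=\Lambda-\sup_{l\ne1}\Lambda_l>0$. By (10),

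$$t_N^{-\Lambda}\|W^\perp(t_N)\|_{L^2}\lesssim\varepsilon t_N^{-\gamma}+\int_{t_2}^{t_N}\Big(\frac t{t_N}\Big)^\gamma\big(\varepsilon t^{-\Lambda}+\varepsilon t^{-3/2}+t^{-\Lambda}\|e\|\big)\,dt=o_P(\varepsilon).$$

Since $\varepsilon t_N^\Lambda$ is constant, $W^\perp(t_N)$ tends to zero in $L^2$, in probability. Since $\|W\|\lesssim1$, the convergence is uniform. •

By lemmas 3 and 4, $\xi\lesssim1/t$ on $[t_2,t_N]$. So $\xi<\delta$ on $[L,t_N]$ for a suitable fixed $L$. On $[t_0,L]$, (13) and (14) give $\xi\le\delta/2+o(1)$. Hence $T_N\ge t_N$, which proves part 2. •

## E The displacement mode is seeded

An upper bound on $T_N$ requires that the fluctuations do not cancel in the principal mode. The early development may be strongly nonlinear, so we use randomness that is felt mainly at late times. This is the radial placement of the synapses very near the edge.

Put $\Pi f=\pi^{-1}\int_0^{2\pi}f(Re_\theta)\cos\theta\,d\theta$. Then $\Pi\mathbf B=\Lambda\Pi$ and $\Pi X^0=0$.

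**Lemma 5** *Let $1<\Lambda<2$ and $\beta>0$. If $B$ is large, there is $c>0$ such that $|\Pi X_N(t_N)|\ge c$ with probability at least $1-\beta$ for all large $N$.*

Proof. Fix a small $\eta>0$. Let $\mathcal G$ be the information consisting of all the angles $\theta_i$, the set $\mathcal I=\{i:|r_i-R|<\eta\}$, and the radii $r_i$ with $i\notin\mathcal I$. Given $\mathcal G$, the remaining radii are independent and identically distributed. Implied constants below do not depend on $\eta$.

Let $X'$ correspond to the forcing $n'=\mathrm E[n\mid\mathcal G]$. Then $X'$ is determined by $\mathcal G$. By Jensen's and Markov's inequalities, $n'$ is mild on $[0,t_N]$ with probability $1-O(1/B)$.

Put $Z=t_N^{-\Lambda}\Pi X_N(t_N)$ and $Z'=t_N^{-\Lambda}\Pi X'(t_N)$. When both forcings are mild, integrating (10) and using lemma 4 gives

$$Z=Z'+Y+O(Y_1)+o_P(N^{-1/2}),$$

where
$$Y=\int_{t_2}^\infty t^{-\Lambda}\,\Pi(n-n')\,dt,\qquad Y_1=\int_0^\infty(1+t)^{-\Lambda-1/2}\|n-n'\|\,dt .$$

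Across the ring $|r-R|<\eta$, the function $v^0(t)$ varies by $\lesssim\min(1,\eta(1+t))\le(\eta(1+t))^{\Lambda/2}$. The ring has mass $O(\eta)$. Adding conditional variances as in (9), we find
$$\mathrm E\|n-n'\|\lesssim N^{-1/2}\eta^{1/2}(\eta(1+t))^{\Lambda/2}.$$
Since $\Lambda>1$, it follows that
$$\mathrm EY_1\lesssim\sigma\,\eta^{1-\Lambda/2},\qquad\text{where }\sigma=N^{-1/2}\eta^{\Lambda-1/2}.$$

The main term is
$$Y=\frac1N\sum_{i\in\mathcal I}\big(\zeta(r_i)-\bar\zeta\big)\cos\theta_i,\qquad\zeta(r)=\frac{K_1(r)}\pi\int_{t_2}^\infty t^{-\Lambda}v^0(t,r)\,dt,$$
where $\bar\zeta$ is the mean of $\zeta$ over the ring.

Take $r<R-\eta/2$ and $r'>R+\eta/2$ in the ring. By lemma 2, $v^0(t,r)-v^0(t,r')$ is non–negative for $t\ge t_2$. It equals 2 once $t$ exceeds a constant multiple of $1/\eta$. Also $K_1$ varies by only $O(\eta)$, which is negligible beside $\eta^{\Lambda-1}$. So $\zeta(r)-\zeta(r')\gtrsim\eta^{\Lambda-1}$.

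Hence, with probability tending to one, the conditional variance of $Y$ is $\gtrsim\sigma^2$. The summands are bounded, so the Berry–Esseen theorem, applied given $\mathcal G$, shows that
$$\mathrm P(|Z'+Y|\le2\alpha\sigma)\lesssim\alpha+o(1)\qquad\text{for each }\alpha>0.$$
Therefore
$$\limsup_N\mathrm P(|Z|\le\alpha\sigma)\lesssim\frac1B+\alpha+\frac{\eta^{1-\Lambda/2}}\alpha .$$
Choose $B$ large, then $\alpha$ small, then $\eta$ small. The number $c=\alpha\sigma t_N^\Lambda$ does not depend on $N$. •

## F The collapse: proof of Theorem 1, part 3

### F.1 A cell that lingers must be very close to $v^*$

**Lemma 6** *Suppose that no $\Lambda_l$ equals 1. There is $\delta_0>0$, independent of $B$, such that the following holds under (13) for large $N$. If $\xi\le\delta_0$ on $[t-h,t+h]$ and $h\le1/\varepsilon$, then $\xi(t)\lesssim1/h$.*

Proof. Use (8) with the measure $A_N$, and put $d=D^{1/3}+\varepsilon$ and $\bar\xi=\xi+\varepsilon$. We first show that $\xi\le\delta_0$ implies

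$$\bar\xi\lesssim d,\qquad|\dot\xi|\lesssim d^2,\qquad|\mathcal E|\lesssim d^2. \tag{15}$$

These bounds are trivial unless $d$ is small.

Since $\|F_N-F^*\|\lesssim\bar\xi$, the drive vanishes exactly on a curve $r=R+p(\theta)$ with $|p|,|p'|\lesssim\bar\xi$. Moreover
$$|F_N|\gtrsim\min(1,|r-R-p|),\qquad F_N(Re_\theta)=bp(\theta)+O(\bar\xi^2).$$

Let $d'=d+(\bar\xi d)^{1/2}$. By Chebyshev's inequality and lemma 1,
$$A_N(M)\le D/d^2+A_N(|F_N|<d)\lesssim d'.$$

Now use the identity
$$F_N-F^*=\int q(\cdot-y)(v_N-v^*)\,dA_N+\mathbf Nv^*.$$
In the integral, replace $v_N$ by $\operatorname{sgn}F_N$, and then replace $A_N$ by $A$ using lemma 1. Each step costs $O(d')$. On the circle the result is
$$p=\mathbf Sp+O(\bar\xi^2+d').$$

As $1-\mathbf S$ is invertible, $\|p\|_{L^2}\lesssim\bar\xi^2+d'$. The same two replacements give $\bar\xi\lesssim\|p\|_{L^2}+d'$. For small $\delta_0$ these inequalities imply $\bar\xi\lesssim d$.

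Next,
$$|\dot\xi|\le\int_M|F_N|\,dA_N\le\sqrt{D\,A_N(M)}\lesssim d^2.$$
Finally $\mathcal E=-\int F_N(v_N-v^*)\,dA_N+O(\xi^2)$. The integral over $M$ has just been bounded. Outside $M$, $v_N\ne v^*$ only where $F_N$ and $F^*$ differ in sign, and there $|F_N|\lesssim\bar\xi$. This proves (15).

It follows that $-\dot{\mathcal E}\gtrsim|\mathcal E|^{3/2}$ whenever $|\mathcal E|$ exceeds a fixed multiple of $\varepsilon^2$. Recall that $\mathcal E$ is non–increasing. Integrate this inequality from $t-h$ where $\mathcal E$ is positive, and up to $t+h$ where it is negative. We obtain $|\mathcal E|\lesssim h^{-2}$ on $[t-h/2,t]$.

Over that interval, therefore, $\int d^3\lesssim h^{-2}$. So $d\lesssim1/h$ at some time in it, and $\int d^2\lesssim1/h$ by Hölder's inequality. The first two bounds in (15) complete the proof. •

### F.2 The ring cannot stay that close

Let $\delta\le\delta_0$, and suppose that the upper bound on $T_N$ fails for some $\beta$. Take $B$ large. Along a sequence of values of $N$ we can then choose configurations that satisfy (13) and the conclusions of lemmas 4 and 5, and for which $T_N/t_N\to\infty$.

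Rescale by
$$t=t_Ns,\qquad r=R+\frac{y}{bt_N},\qquad f_N(s,\theta)=t_NF_N(t_Ns,Re_\theta).$$
Pass to a subsequence and rotate the origin of $\theta$. By lemmas 2(b), 3, 4 and 5, there is $z_0>0$ such that, locally uniformly in $(y,\theta)$,
$$v_N(t_N)\to[z_0\cos\theta-y].$$

Fix $S>1$. For large $N$, lemma 6 with $h=t/2$ gives $\|F_N-F^*\|\lesssim1/t$ for $1\le s\le S$, with a constant independent of $S$. This has three consequences.

- $v_N$ remains equal to $v^*$ outside a fixed strip $|y|\le y_0$.
- Within any fixed strip, $t_NF_N=f_N-y+o(1)$.
- $|\dot F_N|\lesssim\int|\dot v_N|\,dA_N\lesssim t_N^{-2}$, so the $f_N$ are uniformly Lipschitz in $(s,\theta)$.

A subsequence of the $f_N$ therefore converges uniformly to a function $f$ with

$$|f|\lesssim1/s. \tag{16}$$

By (7), $v_N$ converges to the solution $w$ of

$$\partial_sw=f-y\quad\text{subject to }|w|\le1,\qquad w|_{s=1}=[z_0\cos\theta-y]. \tag{17}$$

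Since $t_N\varepsilon\to0$, the measure $t_NA_N$ converges on the strip to $b^{-1}RA(R)\,dy\,d\theta$, and $t_N\mathbf Nv^*\to0$. Hence

$$f=\mathbf Sp,\qquad p=\frac12\int_{-y_0}^{y_0}(w+\operatorname{sgn}y)\,dy. \tag{18}$$

We may enlarge $y_0$ so that $y_0\ge z_0S^{\Lambda-1}+1$.

Equations (17) and (18) define a map $f\mapsto\mathbf Sp$ on continuous functions. By (7) it is a Lipschitz map of Volterra type, so its iterates converge to a unique fixed point. We claim that it preserves the non–empty closed set of functions satisfying

$$f(s,\pi-\theta)=-f(s,\theta),\qquad f\ge\Lambda z_0s^{\Lambda-1}\cos\theta\quad\text{for }|\theta|\le\pi/2. \tag{19}$$

The symmetry is preserved because (17) is invariant under $(y,\theta,w)\mapsto(-y,\pi-\theta,-w)$.

For the inequality, let $|\theta|\le\pi/2$ and $u=z_0s^\Lambda\cos\theta-sy$. While $w<[u]$ we have
$$\partial_sw\ge f-y\ge\partial_su\ge\partial_s[u].$$
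The last step holds because $u>-1$, and because $\partial_su\ge u/s>0$ when $u\ge1$. So $w\ge[u]$ throughout, and $p\ge z_0s^{\Lambda-1}\cos\theta$.

On functions with the symmetry in (19), $\mathbf S$ acts on the half circle with a kernel proportional to
$$K(Re_\theta-Re_{\theta'})-K(Re_\theta-Re_{\pi-\theta'})\ge0.$$
Since $\mathbf S\cos\theta=\Lambda\cos\theta$, the claim follows.

Thus the fixed point satisfies (19). For large $S$ this contradicts (16), and the upper bound on $T_N$ is proved.

### F.3 Abruptness and irreversibility

Since $T_N=o(1/\varepsilon)$, lemma 6 gives the stated bound on $\xi$ before $T_N$. In particular $\mathcal E(T_N/2)\to0$.

The distance $\xi$ is Lipschitz in time, so it lies in $[\delta/2,\delta]$ for a time $\gtrsim\delta$ just before $T_N$. There $D\gtrsim\delta^3$ by (15). So $-\mathcal E\gtrsim\delta^4$ from $T_N$ onwards. Since $|\mathcal E|\lesssim\xi$, the distance $\xi$ stays bounded away from zero. •

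## G Proofs of Theorem 1, part 1, and Theorem 3

**Lemma 7** *In the continuum, $\mathcal E\gtrsim\xi^2$ for small $\xi$, provided that either $\Lambda<1$ or $v$ is circularly symmetric.*

Proof. Put $u=v-v^*$ and $P=\int|F^*||u|\,dA$. Then $\mathcal E=P-\frac12\int u\,\mathbf Qu\,dA$, and $\xi^2\lesssim P$ by assumption 2.

For small $\eta$, let $p(\theta)=\frac12\int_{R-\eta}^{R+\eta}u\,dr$. Since $|u|\le2$ and $u$ has the sign of $r-R$,
$$P\ge(1-O(\eta))\,RA(R)\,b\,\|p\|_{L^2}^2 .$$
The part of $u$ outside the ring has $L^1(A)$ norm $O(P/\eta)$, so
$$\tfrac12\int u\,\mathbf Qu\,dA=RA(R)\,b\,\langle p,\mathbf Sp\rangle+O(\eta\xi^2+\xi P/\eta).$$
Now $\langle p,\mathbf Sp\rangle$ is at most $\Lambda\|p\|^2_{L^2}$ in general, and is at most zero for constant $p$. Taking first $\eta$ and then $\xi$ small gives $\mathcal E\gtrsim P$. •

**Proof of Theorem 1, part 1.** If the statement fails, we can choose a sequence of configurations that satisfy (13) and have $T_N<\infty$. By (14), $T_N\to\infty$.

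A subsequence of the measures $v_N(T_N)A_N$ converges weakly to $vA$, where $|v|\le1$ and $\int(1-vv^*)\,dA=\delta$. Since the energy decreases, (14) gives $\mathcal E(v)\le\mathcal E(v^0(t))$ for every $t$. So $\mathcal E(v)\le0$, which contradicts lemma 7. •

**Proof of Theorem 3.** Choose times tending to infinity along which $D\to0$ and $v^0$ converges weakly to some $v$. We have $\int(|F^0|-v^0F^0)\,dA\le2\sqrt D$. So $v$ is a circularly symmetric fixed point: it equals the sign of its drive $F$ wherever $F\ne0$.

It is enough to show that $v=v^*$. For then $\xi\to0$ along these times, and lemma 7 gives convergence at all times.

In fact it is enough to show that $v=\operatorname{sgn}(R'-r)$ for some $R'$. If $R'>R$, then $F<F^*$ because $q<0$. This gives $F(R')<0$, whereas a fixed point requires $F(R')=0$. The case $R'<R$ is symmetric.

(a) By lemma 7, $v^0$ stays close to $v^*$. So $F$ is close to $F^*$ in the norm $\|\cdot\|$, and changes sign exactly once.

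(b) Let $C\to\infty$, and let $v$ be any symmetric fixed point, with mean $\bar v$. Locally uniformly,
$$F=(1+k_2)(\bar v-g)+o(1).$$
A positive limit of $\bar v-g$ would force $\bar v\to-1$, and a negative limit would force $\bar v\to1$. Both are impossible. So $\bar v\to g$, and $\mu=-k_1-k_2\bar v\to g$.

Put $u=r^2/2C$. Expanding the angular average of $K$ gives
$$e^uF=\sum_{k\ge0}(\alpha_k-\mu)\frac{u^k}{k!},\qquad\alpha_k=\int\frac{u^ke^{-u}}{k!}\,v\,dA,\qquad|\alpha_k|\le\rho^k .$$
For large $C$ we have $\mu>\rho$, so this series is strictly decreasing in $r$. Since $\bar v\to g\in(0,1)$, the drive changes sign exactly once. •

## H Proof of Theorem 2

Let $h=K*(Av^*)$, so that $F^*=h-h(R)$.

**The sign of $h(R)$.** Let $\varphi(r)=re^{-r^2/2}$ for $r>0$, and $\varphi=0$ otherwise. Then
$$h(R)=\int e^{-(r-R)^2/2C}\,\big\{e^{-Rr/C}I_0(Rr/C)\big\}\,v^*(r)\varphi(r)\,dr .$$
The factor in braces is decreasing, so freezing it at $r=R$ strictly lowers the integral. What remains is a positive multiple of
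$$\int_0^\infty e^{-s^2/2C}\big(\varphi(R-s)-\varphi(R+s)\big)\,ds .$$
For $s<R$, the logarithm of $\varphi(R-s)/\varphi(R+s)$ is $2Rs-2\operatorname{artanh}(s/R)$, which is concave and vanishes at $s=0$. So the difference can change sign only from positive to negative. Its integral is $g\ge0$. Against a decreasing positive weight its integral is therefore non–negative, and $h(R)>0$.

**The formula.** Completing the square gives
$$h(r)=(1-\rho)\,e^{-\rho r^2/2}\Big(1-2Q_1\Big(\frac{\rho r}{\sqrt{1-\rho}},\frac R{\sqrt{1-\rho}}\Big)\Big).$$
Here $Q_1(x,y)$ is Marcum's function: the probability that a planar unit gaussian centred at distance $x$ from the origin falls outside radius $y$. It satisfies [6]
$$Q_1=e^{-(x^2+y^2)/2}\sum_{k\ge0}(x/y)^kI_k(xy),\qquad\partial_xQ_1=y\,e^{-(x^2+y^2)/2}I_1(xy).$$

Both factors of $h$ that depend on $r$ are decreasing. So $h$ decreases strictly while it is positive, and is non–positive afterwards. Since $h(R)>0$, assumption 2 holds.

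Using $\sum_{k\in\mathbb Z}\rho^kI_k=e^{z(\rho+1/\rho)/2}$, we find
$$h(R)=(1-\rho)\,e^{-z-R^2/2}H,\qquad b=Re^{-z-R^2/2}\big(2\rho I_1+\rho(1-\rho)H\big),$$
and $b\Lambda_l=2Re^{-z-R^2/2}I_l$ for $l\ge1$. This proves (4). Since $H>0$, we have $\Lambda<1/\rho=1+C$.

Each ratio $I_{k+1}/I_k$ increases with $z$, from 0 to 1 [2]. So $H/I_1$ increases strictly to infinity, and $\Lambda$ decreases strictly to zero as $g\to1$.

**Positivity of $g_c$.** In (5), $A'=-rA$ and
$$K_1(r)=2\pi\, e^{-(r-R)^2/2C}\,e^{-x}I_1(x),\qquad x=Rr/C.$$
The function
$$\sqrt x\,e^{-x}I_1(x)=\frac1\pi\int_0^{2x}\sqrt{s(2-s/x)}\;e^{-s}\,ds$$
is increasing. So $\Lambda>1$ provided that $r^{3/2}e^{-r^2/2}$ is larger at $R+s$ than at $R-s$ for $0<s<R$. The logarithm of the ratio is $3\operatorname{artanh}(s/R)-2Rs$, which is positive if $R^2\le3/2$. Hence $g_c>1-2e^{-3/4}>0$.

**The other modes.** For $l\ge2$ we have $\Lambda_l\le\Lambda I_2/I_1$. By [2],
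$$\frac{I_2}{I_1}\le\frac z{3/2+\sqrt{z^2+9/4}} .$$
As a function of $\omega=z(\rho^{-1}-\rho)$, the right hand side is increasing and concave. At $\omega=3$ it has value $\rho$ and slope
$$\frac{\rho(1-\rho^2)}{3(1+\rho^2)}<\frac{\rho(1-\rho)}2 .$$

If $\omega\le3$, then $I_2/I_1\le\rho<1/\Lambda$.

If $\omega>3$, we use $\rho^{-k}-\rho^k\ge k(\rho^{-1}-\rho)$ and $\sum_{k\ge1}kI_k=z(I_0+I_1)/2$. These give $H\ge(\omega-1)I_1$, so
$$\frac1\Lambda\ge\rho+\tfrac12\rho(1-\rho)(\omega-1)>\frac{I_2}{I_1}.$$

In both cases $\Lambda_l<1$. •
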